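# The Price of Secret Rendezvous in Hide-and-Seek

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two evaders repeatedly try to meet at one of $m$ locations without being found. A computationally unbounded pursuer knows their policies and takes $M$ looks per slot. Each player observes only the locations it visits. We show that as $m\to\infty$ this game has a sharp, discontinuous threshold. With perfect detection and no messages, it lies at $M=2m/\log_\varphi m$, where $\varphi$ is the golden ratio. If $M$ is smaller by any fixed factor, evaders who share no key succeed in more than 27% of the slots in the long run. If $M$ is larger by any fixed factor, every keyless policy has a success rate polynomially small in $m$. We find the threshold for all fixed positive detection probabilities and every fixed message alphabet. Above the threshold, we also find the exact limiting value when secret key is supplied at a sufficiently small rate. The pursuer loses nothing in these bounds if it knows only that the evaders' policies belong to a class of size subexponential in the horizon.**

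***Index Terms*—pursuit and evasion, rendezvous, private monitoring, secret correlation, jamming defense**

## I. Introduction

A radio that escapes a jammer must still be found by its receiver. Jamming defense is therefore an evasion problem and a rendezvous problem at once. Wang and Liu [1] place the two problems in a common framework, study them separately, and suggest groups of evaders as a further direction. Against their no-regret pursuer, a deterministic round robin is optimal, and any number of evaders can follow it together. A pursuer who knows the schedule defeats it immediately. Against that pursuer the evaders need a secret, and each use of the secret risks exposing part of it. We ask when play alone can replace the secret as fast as it is lost.

Earlier work comes from three directions. In search theory, rendezvous-evasion games concern a single meeting before capture [2]. In wireless security, uncoordinated frequency hopping establishes a key under computational assumptions [3]. Information-theoretic treatments address private communication over many channels [4] and hopping against a power-limited jammer [5]. In repeated games, Gossner and Tomala [6] use an entropy balance to characterize what a team can guarantee, and Valizadeh and Gohari [7] extend their result by hashing.

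The last two papers are the closest to ours. In both, the team members observe each other's actions, and the opponent watches through a fixed channel. Neither holds in hide-and-seek. The pursuer decides where to look, and an evader who misses its partner does not learn where the partner was. The evaders thus accumulate private, correlated histories, and an upper bound must cover every use of that correlation.

Our contributions are the following. All are asymptotic in $m$, with the detection probabilities and the message alphabet fixed.

- We determine the exact search capacity at which keyless rendezvous collapses, and show that the collapse is discontinuous.
- Above the threshold and at small key rates, we give the minimum amount of key per successful meeting in closed form. It is attained by evaders who skip their appointments at random.
- We show that uncertainty about the evaders' policies costs the pursuer at most as much as a key of the same entropy, and that this rate is tight.

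The evaders' policy combines standard secret key agreement [8], [9] with block recycling as in [6], [7]. The main new step is the matching upper bound. It adds the evaders' residual dependence to the entropy potential of [6], with a weight strictly above one. Accounting for the production and consumption of dependence is an idea of Hekstra and Willems [10]; see [11] for its use in secrecy problems. The constant $\log\varphi$ is familiar from Shannon's outer bound for the binary multiplying channel [12], which arises here when each evader decides whether to attend.

Section II gives the model and the main theorem. Sections III and IV treat the evaders and the pursuer. Section V considers unknown policies, Section VI discusses jamming, and Section VII concludes. Two supporting lemmas are proved in the appendix.

## II. System Model and Problem Formulation

### A. System model

Let $\mathcal C=\{1,\dots,m\}$. In each slot the players move simultaneously:

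- Evader 1 chooses a location $a\in\mathcal C$ and a symbol $\sigma\in\{1,\dots,Q\}$.
- Evader 2 chooses a location $b\in\mathcal C$.
- The pursuer chooses numbers of looks $S=(s_k)_{k\in\mathcal C}$, nonnegative integers with sum at most $M$.

The evaders learn whether $a=b$. If so, evader 2 receives $\sigma$, whether or not the pursuer is present. When $Q=1$ no message is passed.

One look detects evader 1 alone with probability $d_1$, evader 2 alone with probability $d_2$, and the two together with probability $d_{12}$. These numbers lie in $(0,1]$. Looks are independent and there are no false alarms. The pursuer's report $Y$ lists each location with a detection, its occupants, and any symbol passed there.

A slot is a *success* if the evaders meet and are not detected. All players have perfect recall and independent private randomization. The *basic game* has $Q=d_1=d_2=d_{12}=1$.

### B. Formulation

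Entropies are in nats, and $h$ is the binary entropy function. Over a horizon $T$, let the evaders share $\lfloor rT/\ln2\rfloor$ uniform secret bits in advance. We call $r\ge0$ the key rate. Define

$$v_T(r)=\sup_{\text{evaders}}\ \inf_{\text{pursuer}}\ \frac1T\,\mathbb E[\text{number of successes}].$$

The pursuer thus knows the policies, but not the key or the private random choices. Policies can be concatenated, so $Tv_T(r)$ is superadditive and

$$v(r):=\lim_{T\to\infty}v_T(r)=\sup_T v_T(r).$$

Throughout, $Q,d_1,d_2,d_{12}$ and $r$ are fixed, while

$$m\to\infty,\qquad \frac{M\ln m}{m}\to\kappa\in[0,\infty).$$

We write $\rho=M/m$, so $\rho\to0$. With unlimited key the evaders would succeed at rate at least $1-\rho\to1$. Any loss is therefore due to a shortage of secrecy.

### C. The threshold and the price of a meeting

For $\theta>0$ set

$$p_\theta=1-e^{-d_2\theta},\qquad q_\theta=1-e^{-d_1\theta},$$

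$$\psi(\theta)=d_{12}\theta+\ln\frac{p_\theta q_\theta}{Q},\qquad 
\nu(\theta)=\frac{p_\theta q_\theta}{1+(1-q_\theta)h(p_\theta)/\ln2}.$$

The function $\psi$ increases strictly from $-\infty$ to $\infty$. Its unique zero $\kappa^*$ solves

$$(1-e^{-d_1\kappa^*})(1-e^{-d_2\kappa^*})=Qe^{-d_{12}\kappa^*}.\tag{1}$$

**Theorem 1.**

(a) If $\kappa<\kappa^*$, then $\liminf_m v(0)\ge\nu(\kappa^*)>0$. If $\kappa=0$, then $v(0)\to1$.

(b) If $\kappa>\kappa^*$, then
$$v(0)\le m^{-(\kappa-\kappa^*)/(\kappa+\kappa^*)+o(1)}.$$

(c) If $\kappa>\kappa^*$ and $0\le r\le\psi(\kappa)\nu(\kappa)$, then $v(r)\to r/\psi(\kappa)$.

The bound in (a) does not decay as $\kappa\uparrow\kappa^*$, so the value jumps at the threshold. In the basic game, with $\varphi=(1+\sqrt5)/2$,

$$\kappa^*=2\ln\varphi,\qquad p_{\kappa^*}=q_{\kappa^*}=1/\varphi,\qquad \nu(\kappa^*)=0.2795\ldots$$

Both directions rest on an inequality for a single location. Suppose evader 1 is there with probability $x$, evader 2 with probability $w$, and both with probability $\pi$. Put

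$$g=x\,h(\pi/x)+w\,h(\pi/w),\qquad c=d_1(x-\pi)+d_2(w-\pi)+d_{12}\pi,\tag{2}$$

where terms with a zero coefficient vanish. Here $g$ measures what the evaders learn by visiting, and $c$ is the probability that one look detects someone.

**Lemma 1.** For every $\theta>0$,
$$g+\pi\ln Q+\psi(\theta)\pi\le\theta c,$$
with equality at $(x,w,\pi)=(p_\theta,q_\theta,p_\theta q_\theta)$.

*Proof:* Entropy is at most cross-entropy, so

$$x\,h(\pi/x)\le-\pi\ln q_\theta+d_1\theta(x-\pi),\qquad 
w\,h(\pi/w)\le-\pi\ln p_\theta+d_2\theta(w-\pi).$$

Equality holds when $\pi/x=q_\theta$ and $\pi/w=p_\theta$. Add the two inequalities. ∎

## III. Evasion Against an Informed Pursuer

Suppose the key names a location, and each evader attends only with some probability. One who attends learns the other's decision, and this creates new secret correlation. One who stays away goes to a fresh random location, where being seen reveals almost nothing about the key.

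The evaders can also *announce* a bit in one slot: evader 2 waits at location 1, and evader 1 goes to location 1 or 2. We assume that the pursuer learns all announcements.

---

**Hop-and-Skip**

**Parameters:** $p,q\in(0,1)$ and a block length $n$.

**Initialization:** Visit independent uniform locations, and distill a first key from the chance meetings.

**Repeat** for each block:

1. Convert the current key into locations $Z_1,\dots,Z_n$.
2. In slot $t$, evaders 1 and 2 privately draw attendance bits $\alpha_1\sim\mathrm{Bernoulli}(p)$ and $\alpha_2\sim\mathrm{Bernoulli}(q)$. Evader $i$ goes to $Z_t$ if $\alpha_i=1$, and otherwise to an independent uniform location $U_i$. The symbol $\sigma$ is uniform.
3. Evader 1 announces enough information for evader 2 to recover the $n$ values of $\alpha_1$.
4. Both distill the next key from the locations $Z_t$, these bits, the meeting indicators, and the symbols passed. Any shortfall is taken from the pre-shared key.

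---

Let $\mu$ be the indicator of a meeting. The data kept from one slot of Step 2 are $X=(Z,\alpha_1,\mu\sigma)$.

**Lemma 2.** Let $Z$ be uniform, and let $c$ be given by (2) at $(p,q,pq)$. Uniformly over fixed allocations $S$, as $m\to\infty$,

$$H(X\mid Y)\ge\ln m+h(p)+p\,h(q)+pq\ln Q-\kappa c-o(1).$$

Also, $H(\alpha_1\mid\alpha_2,\mu)=(1-q)h(p)+o(1)$.

The next lemma is privacy amplification against an adaptive observer. In it, $m$ is fixed.

**Lemma 3.** Let $X_1,\dots,X_n$ be i.i.d. on a finite set. In slot $t$ the pursuer chooses $S_t$ from its past observations and receives a report through a memoryless channel from $(X_t,S_t)$. Suppose $H(X\mid Y)\ge H_*$ for every fixed allocation. Afterwards a function of $X^n$ with at most $e^{nR}$ values is announced.

Let $0<\epsilon<H_*-R$. After announcing $O(\ln n)$ fresh random bits, one can compute from these bits and $X^n$ a string of $\lfloor n(H_*-R-\epsilon)/\ln2\rfloor$ bits. Jointly with the pursuer's view, this string is within total variation $o(1)$ of an independent uniform string as $n\to\infty$, uniformly over pursuit policies.

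**Theorem 2.** Fix $\theta>0$. Let $p=p_\theta$ and $q=q_\theta$, let $c$ be as in Lemma 2, and put
$$\Delta=(\theta-\kappa)c-\psi(\theta)pq.$$
If $\Delta>0$, then $\liminf_m v(0)\ge\nu(\theta)$. If $\Delta<0$ and $r>0$, then
$$\liminf_m v(r)\ge\min\{\nu(\theta),\,rpq/|\Delta|\}.$$

*Proof:* By the equality case of Lemma 1,

$$\Delta=p\,h(q)+q\,h(p)+pq\ln Q-\kappa c.\tag{3}$$

Fix $\epsilon>0$, with $3\epsilon<\Delta$ if $\Delta>0$. Set $R=(1-q)h(p)+\epsilon$. Fix a large $m$ and a number of blocks $N$. In what follows $n\to\infty$.

*Locations.* A block uses $\ell=\lceil n\log_2m+\log_2n\rceil$ key bits. Reducing a uniform $\ell$-bit integer modulo $m^n$ gives a sequence $Z^n$ within total variation $1/n$ of uniform.

*Agreement.* The triples $(\alpha_1,\alpha_2,\mu)$ are i.i.d. and unaffected by the pursuer. For large $m$, Lemma 2 gives $R>H(\alpha_1\mid\alpha_2,\mu)$. By the Slepian–Wolf theorem [13], some function of $\alpha_1^n$ with at most $e^{nR}$ values lets evader 2 recover $\alpha_1^n$ with error probability $o(1)$. Both evaders then know $X^n$.

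*Renewal.* For large $m$, Lemmas 2 and 3 and equation (3) yield

$$\lfloor n(\ln m+\Delta-3\epsilon)/\ln2\rfloor$$

new key bits. If $\Delta>0$, this exceeds $\ell$ for large $n$. If $\Delta<0$, the shortfall is $n(|\Delta|+3\epsilon+o(1))$ nats. A block lasts $n(1+R/\ln2+o(1))$ slots.

*Initialization.* Under independent uniform visits, let $X$ be the meeting location, or $0$ if there is no meeting. Both evaders know $X$. For large $m$, at least two locations are unsearched, so an empty report leaves $X$ uncertain. There are finitely many allocations, hence $\min_S H(X\mid Y)>0$. Lemma 3 with $R=0$ supplies $\ell$ bits in $C_mn$ slots, where $C_m$ does not depend on $N$.

*Reward.* By induction over the $N$ blocks, the state at the start of each block is within total variation $o(1)$ of an ideal state. In that state the evaders hold the same uniform key, independent of the pursuer's view and of the unused pre-shared bits. When $Z^n$ is uniform and independent of that view, $Z_t$ and the attendance bits are independent of $S_t$. Each slot of Step 2 then succeeds with probability at least $pq(1-\rho)$. The expected number of successes is therefore at least $Nn\,(pq(1-\rho)-o(1))$.

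Choose the smallest horizon that accommodates the blocks and supplies the required pre-shared key. Letting $n\to\infty$ and then $N\to\infty$ gives

$$v(0)\ge\frac{pq(1-\rho)}{1+R/\ln2}\quad\text{if }\Delta>0,$$

$$v(r)\ge\frac{pq(1-\rho)}{\max\{1+R/\ln2,\ (|\Delta|+3\epsilon)/r\}}\quad\text{if }\Delta<0.$$

Finally let $m\to\infty$ and $\epsilon\to0$. ∎

## IV. Pursuit Against Arbitrary Evasion

### A. The pursuit policy

**Theorem 3.** Let $\kappa^*<\theta<\kappa$ and $0<\gamma<(\kappa-\theta)/(\kappa+\theta)$. For all sufficiently large $m$, the following holds. For every finite-valued shared key $K$ and every pair of evasion policies, some pursuit policy satisfies, for every $T$,

$$\mathbb E[\text{number of successes}]\le\frac{H(K)+Tm^{-\gamma}}{\psi(\theta)}.\tag{4}$$

Choose $\Lambda\in(1,\kappa/\theta)$ such that $\gamma':=(\Lambda-1)/(\Lambda+1)>\gamma$. Then choose $\delta\in(0,1)$ with

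$$(1-\delta)^2\kappa>\Lambda\theta.\tag{5}$$

Put $d_0=\min\{d_1,d_2,d_{12}\}$, $L=\lceil 3\ln m/d_0\rceil$, and $D=\lfloor\delta M/L\rfloor$. Note that $D=m^{1-o(1)}$.

---

**Guard-and-Sweep**

**Repeat** in each slot:

1. For each location $k$, compute the probability $\bar c_k$, given the pursuer's history, that one look at $k$ would detect someone.
2. Let $\mathcal D$ consist of $D$ locations with the largest $\bar c_k$. Take $L$ looks at each.
3. Take one look at each of $\lfloor(1-\delta)M\rfloor$ locations drawn uniformly without replacement from $\mathcal C\setminus\mathcal D$.

---

Let $\rho'$ be the probability that a given unguarded location is swept. Since $\sum_k\bar c_k\le2$,

$$\rho'\ln m\to(1-\delta)\kappa,\qquad \bar c_k\le2/D\quad\text{for }k\notin\mathcal D.\tag{6}$$

An occupied guarded location is overlooked with probability at most $m^{-3}$.

### B. Accounting for secrecy

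At the start of a slot, let $V$ be the pursuer's history, and let $A$ and $B$ be the past actions of evaders 1 and 2. Let $J$ consist of $K$ and the record of meetings. This record has entry $(a,\sigma)$ for a slot with a meeting, and $0$ otherwise. Evader 1 acts on $(A,J)$, and evader 2 on $(B,J)$. We may let both see $V$ as well. Define

$$\Phi=H(J\mid V)+\Lambda\, I(A;B\mid J,V).\tag{7}$$

Initially $\Phi=H(K)$, and always $\Phi\ge0$.

The choice $\Lambda=1$ gives the usual secret key potential of [8], [9]. Informally, it fails for the following reason. Private histories might make $a$ and $b$ equal with a small probability $u$, and independent otherwise. Such a slot creates about $2h(u)$ nats and exposes only about $\kappa u$, which is a gain for small $u$ however large $\kappa$ is. But the slot also transfers about $u\ln m$ nats from the second term of (7) to the first. Any fixed $\Lambda>1$ charges for this transfer.

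Fix a slot and condition on a value of $V$. This fixes $\mathcal D$, and we suppress the conditioning. Define

$$x_k=\mathbb P(a=k\mid J),\quad w_k=\mathbb P(b=k\mid J),\quad \pi_k=\mathbb P(a=b=k\mid J),$$

and define $g_k,c_k$ by (2). Then $\mathbb Ec_k=\bar c_k$ and $\sum_kc_k\le2$. Let $\hat Y$ be the report obtained from $Y$ by making detection certain in $\mathcal D$.

**Lemma 4.** The conditional expected change of the potential in the slot is at most

$$\mathbb E\sum_{k\notin\mathcal D}\Big[\Lambda g_k+\pi_k\ln Q-(\Lambda-1)\pi_k\ln\frac1{\pi_k}\Big]-I(J;S,\hat Y)+O(m^{-2}).$$

The error term is uniform over policies and histories.

*Proof:* We have $\mathbb P(Y\ne\hat Y)\le2m^{-3}$, and reports take $O(m^2)$ values. By Fano's inequality, $H(Y\mid\hat Y)$ and $H(\hat Y\mid Y)$ are $O(m^{-2})$. Replacing $Y$ by $\hat Y$ in the new potential therefore changes it by $O(m^{-2})$.

Let $j=a$ if $a=b\notin\mathcal D$, and $j=0$ otherwise. Let $\sigma'=\sigma$ if $j\ne0$, and $\sigma'=0$ otherwise. Meetings in $\mathcal D$ appear in $\hat Y$ together with their symbols. So, given $\hat Y$, the new entry of the record and the pair $(j,\sigma')$ determine each other. The first term of (7) changes by

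$$H(J,j,\sigma'\mid S,\hat Y)-H(J)\le H(j\mid J)+\mathbb P(j\ne0)\ln Q-I(J;S,\hat Y).\tag{8}$$

For the second term, write $A^+=(A,a,\sigma)$ and $B^+=(B,b)$. The evaders randomize independently, so $I(A^+;B^+\mid J)=I(A;B\mid J)$. The allocation $S$ is independent of $(A^+,B^+,J)$.

We use the following fact. If $U$ is generated from $(A^+,W)$ and independent noise, then

$$I(A^+;B^+\mid W,U)\le I(A^+,U;B^+\mid W)=I(A^+;B^+\mid W).\tag{9}$$

The same holds with the two sides exchanged.

Given $(J,j,S)$, the pair $(\sigma',\hat Y)$ can be revealed in steps of this kind:

1. Reveal $\sigma'$, which is a function of $(A^+,j)$.
2. Reveal whether and where evader 1 is detected. Inside $\mathcal D$ detection is certain. Outside $\mathcal D$, the value of $j$ tells whether the evader is alone, so this step does not use $B^+$.
3. If $j=0$, do the same for evader 2. If $j\neq0$, its detection is already known.
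4. Reveal $\sigma$ if both were detected at the same location.

Consequently

$$\begin{aligned}
I(A^+;B^+\mid J,j,\sigma',S,\hat Y)&\le I(A^+;B^+\mid J,j)\\
&=I(A;B\mid J)+H(j\mid A^+,J)+H(j\mid B^+,J)-H(j\mid J).
\end{aligned}\tag{10}$$

The equality holds because $j$ is a function of $(A^+,B^+)$. Moreover,

$$H(j\mid A^+,J)+H(j\mid B^+,J)\le H(j\mid a,J)+H(j\mid b,J)=\mathbb E\sum_{k\notin\mathcal D}g_k.$$

Add (8) to $\Lambda$ times the change bounded in (10). The coefficient of $H(j\mid J)$ is $-(\Lambda-1)<0$, and $H(j\mid J)\ge\mathbb E\sum_{k\notin\mathcal D}\pi_k\ln(1/\pi_k)$. The claim follows. ∎

**Lemma 5.** Let $f(c)=\rho'\max\{0,\ (1-\rho')\ln(Dc/2)-1\}$, with $f(0)=0$. Then

$$I(J;S,\hat Y)\ge\mathbb E\sum_{k\notin\mathcal D}c_kf(c_k).$$

*Proof:* Let $\mathcal N$ be the set of unguarded locations with a detection. For $k\notin\mathcal D$,

$$\mathbb P(k\in\mathcal N)=\rho'\bar c_k,\qquad \mathbb P(\mathcal N=\{k\}\mid J)\ge\rho'(1-\rho')c_k.$$

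For the inequality, note that at most one other location is occupied when $k$ is. The sweep contains $k$ and omits that location with probability at least $\rho'(1-\rho')$.

Set $\lambda_k(J)=(Dc_k/2)\,\mathbb 1\{f(c_k)>0\}$ and

$$F(J,\mathcal N)=1+\sum_{k\in\mathcal N}\lambda_k(J).$$

Let $J'$ be an independent copy of $J$. The variational formula for relative entropy and the bound $\ln z\le z-1$ give

$$I(J;S,\hat Y)\ge\mathbb E\ln F(J,\mathcal N)-\big(\mathbb EF(J',\mathcal N)-1\big).$$

Since $F\ge1$, the first term is at least $\rho'(1-\rho')\,\mathbb E\sum_{k\notin\mathcal D}c_k\ln(1+\lambda_k)$. By (6), the subtracted term is

$$\rho'\sum_{k\notin\mathcal D}\bar c_k\,\mathbb E\lambda_k\le\rho'\,\mathbb E\sum_{k\notin\mathcal D}c_k\mathbb 1\{f(c_k)>0\}.$$

Combining these estimates proves the lemma. ∎

### C. Proofs of the main results

*Proof of Theorem 3:* For a single location, put

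$$\Psi=\psi(\theta)\pi+\Lambda g+\pi\ln Q-(\Lambda-1)\pi\ln(1/\pi).$$

Since $\psi(\theta)>0$ and $\Lambda>1$, Lemma 1 gives

$$\Psi\le\Lambda\theta c.\tag{11}$$

We need a better estimate when $c$ is small. If $\pi=0$, then $\Psi=0$. Otherwise put $z=c/d_0\ge\max\{x,w\}$ and $s=\pi/z$. From $h(u)\le u\ln(e/u)$ we obtain $g\le2\pi\ln(ez/\pi)$. With $C_0=\psi(\theta)+\ln Q+2\Lambda$, it follows that

$$\Psi\le zs\,\big[C_0+(\Lambda-1)\ln z+(\Lambda+1)\ln(1/s)\big].$$

For $\beta>0$ we have $\sup_{s>0}s[\eta+\beta\ln(1/s)]=\beta e^{\eta/\beta-1}$. Hence

$$\Psi\le Cc^{1+\gamma'},\tag{12}$$

where $C$ does not depend on $m$.

For large $m$, consider three ranges of $c$.

1. Suppose $c\ge m^{-\delta}$. By (6), $f(c)\ge f(m^{-\delta})\to(1-\delta)^2\kappa$. Then (5) and (11) give $\Psi\le cf(c)$.
2. Suppose $2e^4/D\le c<m^{-\delta}$. Since $\rho'\le1/2$, we have $f(c)\ge\rho'$. Since $\rho'$ has order $1/\ln m$, we have $\rho'\ge Cm^{-\delta\gamma'}$. Then (12) gives $\Psi\le cf(c)$.
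3. Suppose $c<2e^4/D$. Then (12) gives $\Psi\le Cc\,(2e^4/D)^{\gamma'}$.

Using $\sum_kc_k\le2$, we conclude that

$$\sum_{k\notin\mathcal D}\big(\Psi_k-c_kf(c_k)\big)\le2C(2e^4/D)^{\gamma'}=m^{-\gamma'+o(1)}.$$

The conditional probability of a success is at most $\mathbb E\sum_{k\notin\mathcal D}\pi_k+m^{-3}$. Apply Lemmas 4 and 5 and average over $V$. Writing $\Phi_t$ for the potential after slot $t$, we obtain, for large $m$,

$$\psi(\theta)\,\mathbb P(\text{success in slot }t)+\Phi_t-\Phi_{t-1}\le m^{-\gamma}.$$

How large $m$ must be does not depend on $t$, the key, or the policies. Sum over $t$, and use $\Phi_0=H(K)$ and $\Phi_T\ge0$. ∎

By (9), a message generated by either evader and added to $V$ cannot increase $\Phi$. Theorem 3 thus remains valid when the evaders may exchange finitely many free public messages between slots.

*Proof of Theorem 1:* For (a), apply Theorem 2 with $\theta=\kappa^*$, for which $\Delta=(\kappa^*-\kappa)c>0$. If $\kappa=0$, then (3) is positive for every $\theta$, and $\nu(\theta)\to1$ as $\theta\to\infty$.

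For (b), apply Theorem 3 with no key and let $\theta\downarrow\kappa^*$.

For (c), Theorem 3 with $\theta\uparrow\kappa$ gives $\limsup_m v(r)\le r/\psi(\kappa)$. For $r>0$, Theorem 2 with $\theta=\kappa$ has $|\Delta|=\psi(\kappa)pq$ and gives the matching lower bound. ∎

## V. Against Unknown Evasion Policies

Guard-and-Sweep uses the evaders' policies to compute its beliefs. As in [1], we now ask how much this knowledge is worth.

**Theorem 4.** Let $\theta,\gamma,m$ be as in Theorem 3. For every horizon $T$ and every finite class $\mathcal P$ of keyless policy pairs, a single pursuit policy concedes at most

$$\frac{\ln|\mathcal P|+Tm^{-\gamma}}{\psi(\theta)}$$

expected successes to each member of $\mathcal P$.

*Proof:* Given a distribution on $\mathcal P$, regard the index of the chosen pair as a shared key. Its entropy is at most $\ln|\mathcal P|$, so Theorem 3 supplies a reply that meets the bound on average. The pursuer has finitely many pure policies over $T$ slots. By the minimax theorem, one mixture of them meets the bound against every member. ∎

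When $\ln|\mathcal P|=o(T)$, the long-run bound is the same as for known policies. The coefficient of $\ln|\mathcal P|$ is also asymptotically optimal as $\theta\uparrow\kappa$. To see this, take $0<r\le\psi(\kappa)\nu(\kappa)$ and list Hop-and-Skip once for each value of its pre-shared key. This class has $\ln|\mathcal P|\le rT$. By averaging over the key, every pursuer concedes a rate of at least $r/\psi(\kappa)-o(1)$ to some member.

## VI. Application to Jamming Defense

Let the locations be channels, the evaders two radios that can each be sensed, and $\sigma$ a short control packet. Under perfect sensing,

$$\psi(\kappa)=\ln\frac{4\sinh^2(\kappa/2)}{Q},\qquad \kappa^*=2\ln\frac{\sqrt Q+\sqrt{Q+4}}2.$$

For comparison, suppose the radios always attend and refresh their key only through the packet. The balance (3) with $p=q=1$ then breaks even at $\kappa=\ln Q$. Table I shows the gain from skipping.

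**TABLE I. Largest sustainable search intensity $\kappa$.**

| Packet length | Always attending | Optimal ($\kappa^*$) |
|---|---|---|
| 0 bits | 0 | 0.962 |
| 1 bit | 0.693 | 1.317 |
| 2 bits | 1.386 | 1.763 |

Two assumptions matter in this application. First, the jammer is computationally unbounded, so pseudorandom expansion of a key does not help. Second, Theorem 2 assumes that radios on the same channel notice each other and pass the control symbol even when that channel is searched. Theorem 3 does not need the second assumption, since withholding this feedback only restricts the evaders.

## VII. Concluding Remark

In the regime studied here, the sign of $\psi(\kappa)$ decides whether two evaders can sustain secret coordination through play alone. When it is positive, it is the price of one meeting in nats of key.

We have not determined the exact keyless value for $0<\kappa\le\kappa^*$, or the best exponent in Theorem 1(b). That exponent cannot exceed one, because independent uniform choices among $2M$ fixed locations guarantee a rate of $1/(4M)$. Our exponent approaches one as $\kappa\to\infty$. The threshold for three or more evaders is also open.

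## Appendix A: Proofs

*Proof of Lemma 2:* Put $X'=(\alpha_1,\mu\sigma)$. Given $(Z,\alpha_1,\alpha_2)$, a meeting has probability $1$ if both attend and $1/m$ otherwise. Thus $X'$ is independent of $Z$, and $\mu=\alpha_1\alpha_2$ except with probability at most $1/m$. Continuity of entropy on fixed alphabets gives

$$H(X')=h(p)+p\,h(q)+pq\ln Q+o(1),$$

and also the last assertion of the lemma. It remains to bound $I(X;Y)=I(Z;Y)+I(X';Y\mid Z)$.

Let $\chi\in\{0,1\}^2$ indicate which evaders are detected. Each evader's location is uniform, so each is detected with probability at most $\rho$. For $\rho\le1/2$ this gives $H(\chi)\le2h(\rho)$. The report is empty when $\chi=(0,0)$, so

$$I(X';Y\mid Z)\le2h(\rho)+2\rho\ln(2Q+2)=o(1).$$

Next let $U=(\alpha_1,\alpha_2,U_1,U_2,\sigma)$, which is independent of $Z$. Let $G$ be the event that an attending evader is detected. The pair $(U,\chi)$ determines whether $G$ occurs. It determines $Y$ outside $G$, and together with $Z$ it determines $Y$ on $G$. Therefore

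$$I(Z;Y)\le I(Z;Y\mid U)\le H(Y\mid U)\le2h(\rho)+\mathbb P(G)\ln m.$$

When exactly one evader attends, the other lands on $Z$ with probability $1/m$. Apart from this event, a union bound over the looks at $Z$ applies, and $\mathbb Es_Z\le\rho$. Hence $\mathbb P(G)\le\rho c+1/m$, and $I(Z;Y)\le\kappa c+o(1)$. All estimates are uniform in $S$. ∎

*Proof of Lemma 3:* We use the existence of strong extractors [14, Ch. 6]. For inputs of $n'$ bits, any $k\le n'$, and error $\eta>0$, there is a map with a uniform seed of $O(\log(n'/\eta))$ bits and an output of $k-2\log_2(1/\eta)-O(1)$ bits, with the following property. If the input is independent of the seed and all its atoms are at most $2^{-k}$, then the seed and the output are jointly within total variation $\eta$ of uniform.

Let $V$ be the pursuer's view after the $n$ slots, including its own random choices. Its allocations depend only on its past view, so

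$$\mathbb P(x^n\mid V)=\prod_{t=1}^n P(x_t\mid S_t,Y_t),$$

where $P$ is the one-slot posterior. The variables $-\ln P(X_t\mid S_t,Y_t)$ take finitely many finite values. Their conditional means given the past are at least $H_*$. By Chebyshev's inequality for martingale differences, with probability $1-O(1/n)$,

$$\mathbb P(X^n\mid V)\le e^{-n(H_*-\epsilon/4)}.$$

Let $W$ be the announced function of $X^n$. It has at most $e^{nR}$ values, so $\mathbb P(W\mid V)\ge e^{-n(R+\epsilon/4)}$ except with probability $e^{-n\epsilon/4}$. Thus, with probability $1-o(1)$,

$$\mathbb P(X^n\mid V,W)\le e^{-n(H_*-R-\epsilon/2)}.\tag{13}$$

By Markov's inequality, outside a set of views $(V,W)$ of probability $o(1)$, the sequences satisfying (13) have conditional mass $1-o(1)$. Restricting to these sequences changes the conditional law by $o(1)$, and leaves all atoms at most twice the bound in (13).

Apply the extractor with $\eta=1/n$ and a seed drawn after the block. Its entropy loss is $O(\ln n)$, which is less than $n\epsilon/2$ for large $n$. Truncating the output gives the stated length. None of the error bounds depends on the pursuit policy. ∎

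## References

[1] Q. Wang and M. Liu, "Learning in Hide-and-Seek," *IEEE/ACM Transactions on Networking*, 2016.

[2] S. Alpern and W. S. Lim, "The Symmetric Rendezvous-Evasion Game," *SIAM Journal on Control and Optimization*, vol. 36, no. 3, 1998.

[3] M. Strasser, C. Pöpper, S. Čapkun, and M. Čagalj, "Jamming-Resistant Key Establishment Using Uncoordinated Frequency Hopping," in *IEEE Symposium on Security and Privacy*, 2008.

[4] H. Ahmadi and R. Safavi-Naini, "Multipath Private Communication: An Information Theoretic Approach," arXiv:1401.3659.

[5] M. Wiese and P. Papadimitratos, "Frequency Hopping Does Not Increase Anti-Jamming Resilience of Wireless Channels," arXiv:1512.06645.

[6] O. Gossner and T. Tomala, "Secret Correlation in Repeated Games with Imperfect Monitoring," *Mathematics of Operations Research*, vol. 32, no. 2, pp. 413–424, 2007.

[7] M. Valizadeh and A. Gohari, "Playing Games with Bounded Entropy," arXiv:1702.05719.

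[8] U. Maurer, "Secret Key Agreement by Public Discussion from Common Information," *IEEE Transactions on Information Theory*, vol. 39, no. 3, 1993.

[9] R. Ahlswede and I. Csiszár, "Common Randomness in Information Theory and Cryptography, Part I: Secret Sharing," *IEEE Transactions on Information Theory*, vol. 39, no. 4, 1993.

[10] A. P. Hekstra and F. M. J. Willems, "Dependence Balance Bounds for Single-Output Two-Way Channels," *IEEE Transactions on Information Theory*, vol. 35, no. 1, 1989.

[11] A. Gohari and G. Kramer, "Dependence Balance and Capacity Bounds for Multiterminal Communication and Wiretap Channels," arXiv:2009.14814.

[12] C. E. Shannon, "Two-Way Communication Channels," in *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1961.

[13] D. Slepian and J. K. Wolf, "Noiseless Coding of Correlated Information Sources," *IEEE Transactions on Information Theory*, vol. 19, no. 4, 1973.

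[14] S. Vadhan, "Pseudorandomness," *Foundations and Trends in Theoretical Computer Science*, vol. 7, 2012.
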